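# Warm Starts from One Test Function: A Short Proof of the Variance Bound for Iterative Ground-State Preparation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational ground-state searches can be warm-started by deforming the Hamiltonian in small steps. Puig, Casas, Cervera-Lierta, Holmes and Pérez-Salinas recently supported this strategy with a lower bound on the loss variance, derived separately for the Variational Quantum Eigensolver (VQE) and for Meta-VQE. Here we give one short, elementary proof for both algorithms. We estimate the covariance of the loss with the square of a single parameter displacement. This quantity is linear in the loss, so Meta-VQE is no harder than VQE, and it reproduces the original constants. We also show that the theorem is false as printed: constant infidelity does not suffice, and the Meta-VQE step size must depend on the trained parameters. Our statement makes these two corrections.

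## I. Introduction

Ground-state preparation is a central task for quantum computers, and the Variational Quantum Eigensolver (VQE) [1] is one of the most studied approaches to it. A major obstacle is that the energy of a randomly initialized circuit can be almost constant over parameter space [2]. One remedy, borrowed from adiabatic computation, is to move the Hamiltonian gradually and start each optimization near the previous solution [3, 4].

Puig *et al.* [5] analyzed this procedure for VQE and for Meta-VQE [6]. Their main theorem states that the loss has variance $\Omega(r^4)$ on a hypercube of half-width $r$ around the previous solution, provided the step and the width are small relative to the spectral gap. Their proof decomposes the variance over the parameters, expands an effective Hamiltonian, and estimates a trigonometric series. A second derivation treats Meta-VQE, where a covariance kernel between all pairs of training points is controlled through its sixth derivative.

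In this work, we replace both derivations with a single three-step argument. It uses the Cauchy–Schwarz inequality, elementary inequalities for the sine, and the fact that an energy is a sinusoid in each gate angle. No earlier variance bound is invoked.

Two hypotheses of Ref. [5] have to be amended, because its statement otherwise admits counterexamples. The accuracy of the previous step must be measured in energy, as the original calculation tacitly does, or else the infidelity must be small compared with the ratio of the gap to the spectral width. The Meta-VQE step condition also needs a missing chain-rule factor. With these corrections we recover the original radius and variance bounds, for the same class of circuits.

## II. Preliminaries

### A. VQE and Meta-VQE

We consider an input state $|\psi\rangle$ and a circuit with gate angles $\boldsymbol a\in\mathbb R^M$,

$$
U(\boldsymbol a)=V_Me^{-ia_MP_M}\cdots V_1e^{-ia_1P_1}. \tag{1}
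$$

The $V_l$ are arbitrary fixed unitaries, and the $P_l$ are Hermitian with $P_l^2=\mathbb 1$. For a Hermitian operator $A$ we write

$$
E_A(\boldsymbol a)=\langle\psi|U^\dagger(\boldsymbol a)\,A\,U(\boldsymbol a)|\psi\rangle,
\qquad
\|A\|_s=\lambda_{\max}(A)-\lambda_{\min}(A).
$$

The Hamiltonians of interest are $H(x)=H_0+xH_1$. The gate angles depend on the trainable parameters $\boldsymbol\theta$ through

$$
a_l(\boldsymbol\theta,x)=g_l(x)\,\theta_l .
$$

In VQE, $g_l\equiv1$. In Meta-VQE, the $g_l$ are encoding functions with bounded derivatives, so that one parameter vector can serve several values of $x$.

### B. Loss variances and barren plateaus

A loss has a barren plateau when its variance is exponentially small in the number of qubits $n$. Resolving typical loss differences then takes exponentially many shots.

For a warm start, the relevant distribution is $\mathcal D(\boldsymbol\theta^*,r)$. This is the law of $\boldsymbol\theta^*+\boldsymbol\alpha$, where the $\alpha_l$ are independent and uniform on $[-r,r]$. All expectations and variances below refer to it.

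### C. Iterative methods

Fix points $x_1<x_2<\cdots$. The loss at iteration $k$ is

$$
\mathcal L_k(\boldsymbol\theta)=\frac1{|J_k|}\sum_{j\in J_k}E_{H(x_j)}\big(\boldsymbol a(\boldsymbol\theta,x_j)\big), \tag{2}
$$

with $J_k=\{k\}$ for VQE and $J_k=\{1,\dots,k\}$ for Meta-VQE. Iteration $k\ge2$ is initialized from $\mathcal D(\boldsymbol\theta^*,r)$, where $\boldsymbol\theta^*$ is the output of iteration $k-1$. We call the $x_j$ with $j\in J_{k-1}$ the *trained points*.

Let $\Delta_j$ be the difference between the two lowest eigenvalues of $H(x_j)$, counted with multiplicity. We set

$$
\Delta=\min_{j\in J_{k-1}}\Delta_j,
\qquad
W=\max_{j\in J_k}\|H(x_j)\|_s,
$$

and assume $\Delta>0$.

## III. Main results

### A. Overview

Variance guarantees for iterative warm starts were obtained for fidelity losses in Ref. [7], which already singles out the first gate through an orthogonality condition. Ref. [8] showed, by an analysis of Taylor remainders, that curvature at a point gives variance $\Omega(r^4)$ on a surrounding patch. Ref. [9] proves a curvature bound of this kind for nonlinear losses, starting from a variance decomposition. Ref. [5], the work closest to ours, treats energies along a Hamiltonian path with explicit constants.

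Žunkovič *et al.* [10] obtain an energy variance bound for adiabatic VQE from local convexity. They assume a nondegenerate quantum metric and work in a smaller region, where their bound scales as $M^{-8}$. The bound considered here scales as $M^{-2}$ at its largest radius.

Our starting point is the test function $q=\alpha_1^2-r^2/3$. It satisfies $\mathbb E[q]=0$ and $\mathbb E[q^2]=4r^4/45$, so the Cauchy–Schwarz inequality gives

$$
\operatorname{Var}[\mathcal L_k]\ \ge\ \frac{45}{4r^4}\,\big(\mathbb E[q\,\mathcal L_k]\big)^2 . \tag{3}
$$

The expectation on the right is linear in the loss. Each training point can therefore be treated on its own, even though different points oscillate at different frequencies.

The contribution of each point is governed by the *flip energy*

$$
D_A(\boldsymbol a)=E_A\big(\boldsymbol a+\tfrac\pi2\boldsymbol e_1\big)-E_A(\boldsymbol a), \tag{4}
$$

where $\boldsymbol e_l$ is the $l$-th unit vector. This is the energy cost of replacing the input $|\psi\rangle$ by $P_1|\psi\rangle$. At a well-trained point it is at least a fraction of the gap. It remains only to check that it survives the step in $x$ and the average over the other parameters.

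Bounding a variance by projecting onto an orthogonal polynomial is a classical device (see Ref. [11], Example 4.7), and $q$ is a rescaled Legendre polynomial. The flip energy, its Lipschitz estimate in $x$, and the idea that the unperturbed circuit dominates the average all come from Ref. [5]. Our contribution is to show that Eq. (3) makes the variance calculations of that work unnecessary, at no cost in the constants.

### B. Lower bound on the variance

**Theorem 1** (Variance at a warm start, informal). *Consider the VQE or Meta-VQE loss of Eq. (2). For Meta-VQE, let $|g_l|$ and $|\theta_l^*g_l'|$ be in $\mathcal O(1)$, and let $|g_1|\in\Omega(1)$. Suppose that:*

1. *The step satisfies*
$$
|x_k-x_{k-1}|\in\mathcal O\!\left(\frac{\Delta}{\|H_1\|_s+M\|H(x_k)\|_s}\right).
$$
2. *At each trained point $x_j$, the learned energy exceeds the ground energy by at most $\epsilon^2\Delta_j$, for a constant $\epsilon^2<1/2$.*
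3. *The first generator satisfies $\langle\psi|P_1|\psi\rangle=0$.*

*Then*

$$
\operatorname{Var}[\mathcal L_k]\in\Omega(\Delta^2r^4)
\qquad\text{for}\qquad
r^2\in\mathcal O\!\left(\frac{\Delta}{M(W+\Delta)}\right).
$$

The implied constants for the step and the radius must be small enough. Appendix B states and proves the formal version, using the elementary facts in Appendix A. Appendix C deduces Theorem 1 and matches the constants with those of Ref. [5].

The first condition keeps the flip energy from changing much between iterations. For VQE, the term $M\|H(x_k)\|_s$ can be dropped. For Meta-VQE, it accounts for the motion of the gate angles, whose speeds are $|\theta_l^*g_l'(x)|$.

The second condition implies that the infidelity is at most $\epsilon^2$, which is the hypothesis printed in Ref. [5]. The calculation there makes two further assumptions. It places the ground state in the plane spanned by the learned and flipped states, and it assigns the first excited energy to the error component. Either assumption alone suffices for our proof. With neither, the theorem still holds if the infidelity at each trained point is at most $\Delta_j/[2(\Delta_j+\|H(x_j)\|_s)]$.

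The third condition makes the learned and flipped states orthogonal, so they cannot both be close to the ground state.

### C. Why the hypotheses must be amended

**Constant infidelity does not suffice.** Take $n\ge3$ qubits and

$$
H(x)=(1+x)\sum_{i=1}^n\frac{\mathbb 1-Z_i}{2},
\qquad x_{k-1}=0,
\qquad |\psi\rangle=|0^n\rangle .
$$

Let $P_l=X_1$ for all $l$, so that $\langle\psi|P_1|\psi\rangle=0$, and let $V_l=\mathbb 1$ for $l<M$. Let $V_M$ fix $|10^{n-1}\rangle$ and send $|0^n\rangle$ to $\sqrt{1-\epsilon^2}\,|0^n\rangle+\epsilon|1^n\rangle$. With $\Theta=\sum_l\theta_l$, the VQE energy is

$$
E_{H(x)}(\boldsymbol\theta)=(1+x)\big(n\epsilon^2\cos^2\Theta+\sin^2\Theta\big).
$$

For $\epsilon^2=1/n$ this does not depend on $\boldsymbol\theta$. The point $\boldsymbol\theta^*=\boldsymbol 0$ is then a global minimizer with infidelity $1/n$, and $\Delta=1$. For small steps and radii, every hypothesis of Ref. [5] holds, yet the variance is zero.

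Exact flatness is not essential. For $\epsilon^2=(1-2^{-n})/n$, all minimizers prepare the same state up to a sign, and the variance is at most $(1+x_k)^2\,4^{-n}$.

For this Hamiltonian, Proposition 2(c) and Theorem 2 below give a positive bound whenever $\epsilon^2<1/(n+1)$. Our infidelity threshold is thus asymptotically optimal.

**The Meta-VQE step must depend on $\boldsymbol\theta^*$.** Take one qubit with $H(x)=-Z$, $|\psi\rangle=|0\rangle$, $P_1=X$, $g_1(x)=x$ and all $V_l=\mathbb 1$. Any further gates are generated by $Z$ and do not affect the loss. For a positive integer $m$, set

$$
x_1=1,\qquad x_2=1+\frac1{2m},\qquad \theta_1^*=m\pi .
$$

The ground state at $x_1$ is prepared exactly, and

$$
\mathcal L_2(\boldsymbol\theta^*+\boldsymbol\alpha)=\tfrac12\big[\cos(2x_2\alpha_1)-\cos(2\alpha_1)\big].
$$

Hence $|\mathcal L_2|\le r/(2m)$ on the hypercube. As $m\to\infty$ at fixed $r$, the step and the variance both tend to zero, while the gap, the norms and the encoding stay fixed. No step condition that ignores $\boldsymbol\theta^*$ can therefore give the claimed bound.

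## IV. Discussion

The warm-start guarantee for VQE and Meta-VQE follows from one coefficient of the loss, namely its component along a quadratic polynomial in the first parameter. The spectral gap is used only to show that the flip energy is positive. Isolating that step also identifies the appropriate measure of training accuracy, since a small amplitude on a highly excited state can cancel the flip energy while barely changing the fidelity.

Like the original result, Theorem 1 concerns the landscape at initialization and does not assert that an optimizer converges. Tracking guarantees under additional geometric assumptions are given in Ref. [10]. A natural next question is which structured ansätze exclude our first counterexample, so that constant infidelity suffices for them.

## Appendix A: Preliminaries

### 1. Dependence on a single angle

Let $F$ be $E_A$ or $D_A$, possibly plus a constant. Since $e^{-itP_l}=\cos t-iP_l\sin t$, we have the familiar form [12, 13]

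$$
F(\boldsymbol a+t\boldsymbol e_l)=c_0+c_1\cos2t+c_2\sin2t,
$$

with coefficients independent of $t$. The values at $t=0$ and $t=\pi/2$ are $c_0+c_1$ and $c_0-c_1$. The even part is therefore

$$
\frac{F(\boldsymbol a+t\boldsymbol e_l)+F(\boldsymbol a-t\boldsymbol e_l)}2
=\cos^2(t)\,F(\boldsymbol a)+\sin^2(t)\,F\big(\boldsymbol a+\tfrac\pi2\boldsymbol e_l\big). \tag{A1}
$$

Likewise, $\partial_lF(\boldsymbol a)=2c_2=F(\boldsymbol a+\frac\pi4\boldsymbol e_l)-F(\boldsymbol a-\frac\pi4\boldsymbol e_l)$, which is the parameter-shift rule [14]. As $D_A$ is a difference of two expectation values of $A$, it follows that

$$
|D_A|\le\|A\|_s,\qquad |\partial_lD_A|\le2\|A\|_s . \tag{A2}
$$

### 2. The test function

**Proposition 1.** *For every real $g$,*

$$
\mathbb E\big[q\sin^2(g\alpha_1)\big]\ \ge\ \frac{4r^4}{45}\,g^2\Big(1-\frac{2g^2r^2}{7}\Big).
$$

*Proof.* We use Chebyshev's association argument. The even function $\rho(u)=\sin^2u-u^2+u^4/3$ is nondecreasing for $u\ge0$, because there $\rho'(u)=\sin2u-2u+(2u)^3/6\ge0$. Hence $q\cdot[\rho(g\alpha_1)-\rho(gr/\sqrt3)]\ge0$ pointwise. Taking expectations and using $\mathbb E[q]=0$,

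$$
\mathbb E\big[q\sin^2(g\alpha_1)\big]
\ge g^2\,\mathbb E[q\alpha_1^2]-\frac{g^4}{3}\,\mathbb E[q\alpha_1^4]
=\frac{4g^2r^4}{45}-\frac{8g^4r^6}{315}. \qquad\square
$$

### 3. The flip energy at a trained point

**Proposition 2.** *Let $H$ have ground state $|{\rm gs}\rangle$, ground energy $\lambda_0$ and gap $\Delta_H>0$. Assume $\langle\psi|P_1|\psi\rangle=0$ and $\epsilon^2<1/2$. Put $|\phi\rangle=U(\boldsymbol a)|\psi\rangle$ and $|\phi'\rangle=U(\boldsymbol a)P_1|\psi\rangle$. Denote the energy error and the infidelity by*

$$
\eta=\langle\phi|H|\phi\rangle-\lambda_0,\qquad f=1-|\langle{\rm gs}|\phi\rangle|^2 .
$$

*(a) If $\eta\le\epsilon^2\Delta_H$, then $f\le\epsilon^2$ and $D_H(\boldsymbol a)\ge(1-2\epsilon^2)\Delta_H$.*

*(b) If $f\le\epsilon^2$ and $|{\rm gs}\rangle\in\operatorname{span}\{|\phi\rangle,|\phi'\rangle\}$, then $D_H(\boldsymbol a)\ge(1-2\epsilon^2)\Delta_H$.*

*(c) In all cases, $D_H(\boldsymbol a)\ge\Delta_H-f\,(\Delta_H+\|H\|_s)$.*

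*Proof.* Shift $H$ so that $\lambda_0=0$. The states $|\phi\rangle$ and $|\phi'\rangle$ are orthonormal, so $|\langle{\rm gs}|\phi'\rangle|^2\le f$. Thus

$$
D_H(\boldsymbol a)=\langle\phi'|H|\phi'\rangle-\eta\ \ge\ (1-f)\Delta_H-\eta .
$$

Together with $f\Delta_H\le\eta\le f\|H\|_s$, this gives (a) and (c).

For (b), let $|\chi\rangle$ be a unit vector in the span that is orthogonal to $|{\rm gs}\rangle$. Its squared overlaps with $|\phi\rangle$ and $|\phi'\rangle$ are $f$ and $1-f$. Hence $D_H(\boldsymbol a)=(1-2f)\langle\chi|H|\chi\rangle\ge(1-2\epsilon^2)\Delta_H$. $\square$

Only part (a) is needed for Theorem 1. Parts (b) and (c) cover the alternative hypotheses discussed after it.

## Appendix B: Lower bound on the variance of the VQE and Meta-VQE loss functions

Write $\boldsymbol a^{(j)}=\boldsymbol a(\boldsymbol\theta^*,x_j)$ for the gate angles at $x_j$, and $d_j=D_{H(x_j)}(\boldsymbol a^{(j)})$ for the flip energy there. The encoding enters through

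$$
G=\max_{j\in J_k,\ l}|g_l(x_j)|,\qquad
g_-=\min_{j\in J_k}|g_1(x_j)|,\qquad
g_+=\max_{j\in J_k}|g_1(x_j)|,
$$

$$
\Lambda=\|H_1\|_s+2\|H(x_k)\|_s\sum_{l=1}^M|\theta_l^*|\sup_{[x_{k-1},x_k]}|g_l'| .
$$

For VQE, $G=g_\pm=1$ and $\Lambda=\|H_1\|_s$.

**Theorem 2.** *Let $\gamma,\tilde\gamma\in(0,1)$. Suppose that $d_j\ge\kappa>0$ at every trained point, and put $\tilde\kappa=(1-\tilde\gamma)\kappa$. If*

$$
\Lambda\,|x_k-x_{k-1}|\le\tilde\gamma\,d_{k-1}
\qquad\text{and}\qquad
p:=\frac{(M-1)G^2r^2}{3}\le\frac{\gamma\tilde\kappa}{W+\tilde\kappa}, \tag{B1}
$$

*then*

$$
\operatorname{Var}_{\boldsymbol\theta\sim\mathcal D(\boldsymbol\theta^*,r)}[\mathcal L_k(\boldsymbol\theta)]
\ \ge\ \Big(1-\frac{4g_+^2r^2}{7}\Big)\frac{4r^4}{45}\,g_-^4\,\big[(1-\gamma)\tilde\kappa\big]^2 . \tag{B2}
$$

*Proof.* We may assume $4g_+^2r^2<7$, since otherwise the claim is trivial.

*Step 1: move to the new point.* Let $\delta=x_k-x_{k-1}$. Since $D_A$ is linear in $A$,

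$$
d_k-d_{k-1}=\big[D_{H(x_k)}(\boldsymbol a^{(k)})-D_{H(x_k)}(\boldsymbol a^{(k-1)})\big]+\delta\,D_{H_1}(\boldsymbol a^{(k-1)}).
$$

The $l$-th angle moves by at most $|\delta\,\theta_l^*|\sup|g_l'|$. Equations (A2) and (B1) then give $|d_k-d_{k-1}|\le\Lambda|\delta|\le\tilde\gamma d_{k-1}$. Every other point of the loss is a trained point, so $d_j\ge\tilde\kappa$ for all $j\in J_k$.

*Step 2: average over gates $2,\dots,M$.* Fix $j\in J_k$ and drop the subscript $H(x_j)$ from $E$ and $D$. The angle displacements $t_l=g_l(x_j)\alpha_l$ are independent and symmetric, with $\mathbb E[\cos^2t_l]\ge1-G^2r^2/3$. Put $\boldsymbol b=\boldsymbol a^{(j)}+(0,t_2,\dots,t_M)$.

The function $F=D+W$ is nonnegative by Eq. (A2). Discarding the last term of Eq. (A1) therefore gives

$$
\mathbb E_{t_l}[F(\boldsymbol a+t_l\boldsymbol e_l)]\ge\big(1-G^2r^2/3\big)F(\boldsymbol a)\qquad\text{for every }\boldsymbol a .
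$$

Apply this for $l=2,\dots,M$ in turn. Since $p<1$, Bernoulli's inequality yields $\mathbb E[F(\boldsymbol b)]\ge(1-p)F(\boldsymbol a^{(j)})\ge(1-p)(\tilde\kappa+W)$. By Eq. (B1),

$$
\mathbb E[D(\boldsymbol b)]\ \ge\ \tilde\kappa-p\,(W+\tilde\kappa)\ \ge\ (1-\gamma)\tilde\kappa . \tag{B3}
$$

*Step 3: test against $q$.* The $j$-th term of the loss is $E(\boldsymbol b+t_1\boldsymbol e_1)$. As $q$ is even in $\alpha_1$, only the even part of this term contributes to its covariance with $q$. By Eq. (A1), that part is $E(\boldsymbol b)+\sin^2(t_1)D(\boldsymbol b)$. Since $\boldsymbol b$ is independent of $\alpha_1$ and $\mathbb E[q]=0$,

$$
\mathbb E\big[q\,E(\boldsymbol b+t_1\boldsymbol e_1)\big]
=\mathbb E[q\sin^2t_1]\;\mathbb E[D(\boldsymbol b)]
\ \ge\ \frac{4r^4}{45}\,g_-^2\Big(1-\frac{2g_+^2r^2}{7}\Big)(1-\gamma)\tilde\kappa ,
$$

by Proposition 1 and Eq. (B3). The right-hand side is nonnegative and independent of $j$, so it is also a lower bound on $\mathbb E[q\mathcal L_k]$. Substituting into Eq. (3) and using $(1-u)^2\ge1-2u$ gives Eq. (B2). $\square$

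## Appendix C: Recovering the original bounds

Under conditions 2 and 3 of Theorem 1, Proposition 2(a) gives $d_j\ge(1-2\epsilon^2)\Delta_j$ at every trained point. The same holds under the hypothesis of Proposition 2(b). We may therefore take $\kappa=(1-2\epsilon^2)\Delta$ in Theorem 2, and its step condition holds whenever

$$
|x_k-x_{k-1}|\le\tilde\gamma\,\frac{(1-2\epsilon^2)\Delta_{k-1}}{\Lambda}. \tag{C1}
$$

Theorem 1 is the case $\gamma=\tilde\gamma=1/2$. Indeed, its assumptions give $\Lambda\in\mathcal O(\|H_1\|_s+M\|H(x_k)\|_s)$, $G\in\mathcal O(1)$ and $g_-\in\Omega(1)$, and a small enough constant in the radius ensures $g_+r\le1$. For the infidelity-only hypothesis of Section III B, Proposition 2(c) gives $\kappa=\Delta/2$ instead.

### 1. VQE

Here $\Lambda=\|H_1\|_s$. For steps obeying Eq. (C1) and radii obeying

$$
r^2\le\frac{3\gamma}{M-1}\,\frac{(1-\tilde\gamma)(1-2\epsilon^2)\Delta}{\|H(x_k)\|_s+(1-\tilde\gamma)(1-2\epsilon^2)\Delta},
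$$

Theorem 2 reads

$$
\operatorname{Var}[\mathcal L_k]\ge\Big(1-\frac{4r^2}{7}\Big)\frac{4r^4}{45}\big[(1-\gamma)(1-\tilde\gamma)(1-2\epsilon^2)\Delta\big]^2 .
$$

These are the step, radius and variance bounds in Appendix B of Ref. [5].

We use the gap $\Delta_{k-1}$, as the proof there does, although its statement names $\Delta_k$. By Weyl's inequality, the two differ by at most $v=|x_k-x_{k-1}|\,\|H_1\|_s$, so Step 1 also gives $d_k\ge(1-2\epsilon^2)\Delta_k-2v$. Steps 2 and 3 use only a lower bound on $d_k$. The same bounds thus hold with $\Delta_k$ in place of $\Delta_{k-1}$ if the admissible step is halved.

### 2. Meta-VQE

Equation (C1) is the step condition in Appendix C of Ref. [5], with $M\max_l\partial_xg_l$ replaced by the chain-rule factor $2\sum_l|\theta_l^*|\sup|g_l'|$. For parameters in $[-\pi,\pi]$, this factor is at most $2\pi M\max_l\sup|g_l'|$.

Ref. [5] imposes an additional radius condition involving a polynomial $h_6$. On the diagonal it reads $r^2\le4\gamma g_1(x_j)^4/[45\,h_6(x_j,x_j)]$, where $h_6(x_j,x_j)\ge64\,g_1(x_j)^6$. We need only its consequence $g_+^2r^2\le\gamma$, under which Eq. (B2) gives

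$$
\operatorname{Var}[\mathcal L_k]\ge(1-\gamma)\frac{4r^4}{45}\,g_-^4\,\big[(1-\gamma)(1-\tilde\gamma)(1-2\epsilon^2)\Delta\big]^2 .
$$

This is the Meta-VQE bound of Ref. [5], read according to its derivation. The printed statement omits the factor $r^4$ and the square, which are forced by the limit $r\to0$ and by rescaling $H$. Its radius condition also prints $g_{\min}$, $\|H\|_{s,\min}$ and $\tilde\gamma$ where the derivation requires the two maxima and $1-\tilde\gamma$, as in Eq. (B1).
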